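# Low-Switching Policy Optimization with √T Regret under Transfer Error via Prepaid Bonuses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploratory policy optimization tolerates a strong form of misspecification. Its critics must be accurate at the states visited by one comparator policy, and may be arbitrarily wrong elsewhere. Known guarantees of this kind bound the number of samples, at best by $\widetilde O(1/\varepsilon^3)$, which yields regret of order $T^{3/4}$ over $T$ episodes. We show that the same robustness is compatible with the optimal rate of regret. For any critic class with eluder dimension $d$ and covering number $\mathcal N$, our algorithm **PrePO** has regret
$$\widetilde O\big(\mathrm{poly}(d,H)\sqrt{T\log\mathcal N}\big)+2H\sqrt{A\,\epsilon_{\rm bias}}\;T ,$$
where $H$ is the horizon, $A$ is the number of actions and $\epsilon_{\rm bias}$ is the transfer error to the comparator. The algorithm is not told $\epsilon_{\rm bias}$, and the dimension does not amplify it. It changes its policy $(dH\log T)^{O(\log\log T)}$ times. The main idea is to pay each exploration bonus in advance: a recursive copy of the algorithm is offered a magnified bonus for a short time, and the bonus is then withdrawn.

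## 1 Introduction

A function class rarely describes a whole environment. One would like a learner to compete with any policy whose own part of the environment is described well. Agarwal et al. (2020) formalized this through the *transfer error*, the error of the best fit to the learner's data when it is measured at the comparator's states. Their algorithm PC-PG needs $\widetilde O(\varepsilon^{-11})$ samples with linear critics. Feng et al. (2021) obtained $\widetilde O(\varepsilon^{-8})$ with non-linear critics, and Zanette et al. (2021) obtained $\widetilde O(\varepsilon^{-3})$ with linear ones. Li et al. (2023) reached $\widetilde O(\varepsilon^{-3})$ for all classes of bounded eluder dimension with their low-switching algorithm LPO.

Behind this line of work is the question of what robustness costs. Value-based methods have regret $\sqrt T$, so they perform well *while* they learn, but they need the model to be accurate wherever they go. For the robust methods, learning first and committing afterwards gives $T^{3/4}$. Even an optimal sample complexity of $\varepsilon^{-2}$ would give only $T^{2/3}$ in this way.

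The obstacle is that robustness comes from fitting critics to Monte Carlo returns. These are collected by rolling in with old policies and rolling out with the new one. The new policy is known to be good only at the comparator's states, so each such episode may lose a constant amount of reward. One could use on-policy episodes only. But then each change of the policy at one step invalidates the data at all earlier steps, and the resulting bound is exponential in $H$.

We overcome this obstacle and show that robustness costs nothing in the rate of regret.

**Our Contribution**

- We prove $\widetilde O(\sqrt T)$ regret under transfer error to a single comparator, for general non-linear critics (Theorem 1). To our knowledge this was open even for linear critics and for state aggregation.
- The misspecification term is free of the dimension. In the discounted setting of Li et al. (2023), it matches theirs up to a constant factor (Corollary E.1).
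- The algorithm rarely switches. With recursion depth $K$, it has regret of order $T^{1/(2-2^{-K})}$ and makes $(dH\log T)^{O(K)}$ switches.
- These bounds follow from an oracle inequality that holds in every MDP and for all comparators at once (Theorem 2).

| Work | Critics | Error must be small under | Regret |
|---|---|---|---|
| Agarwal et al. (2020) | linear | the comparator | $T^{11/12}$ |
| Feng et al. (2021) | general | the comparator | $T^{8/9}$ |
| Zanette et al. (2021) | linear | the comparator | $T^{3/4}$ |
| Li et al. (2023) | general | the comparator | $T^{3/4}$ |
| Zanette and Wainwright (2022) | linear | all policies the learner may play | $\sqrt T$ |
| Li and Yang (2024) | general | all policies | $\sqrt T$ |
| **This paper** | general | the comparator | $\sqrt T$ |

The first four rows convert sample bounds to regret by committing to the output policy.

**Related Work.** The $\sqrt T$ bounds of Jin et al. (2020) and Wang et al. (2020) allow misspecification in the supremum norm, as does the bound of Dong et al. (2019) for aggregated states. Zanette and Wainwright (2022) and Li and Yang (2024) give the closest regret bounds. They use average errors, but these must also be small under the learner's own policies. Policy optimization is known to attain optimal rates when its critics are bootstrapped and the model is correct everywhere (Sherman et al., 2024; Cassel and Rosenberg, 2024; Tan et al., 2025; Lin et al., 2026). Ke et al. (2026) keep Monte Carlo data valid by freezing parts of the policy, assuming deterministic dynamics and realizability.

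Several of our tools are borrowed:

- The policy update is policy search by dynamic programming (Bagnell et al., 2003), which takes the place of gradient steps.
- Using a pessimistic critic, and cancelling its error against the comparator's bonus, is due to Zanette et al. (2021). Luo et al. (2021) use a related cancellation.
- Our bonuses are a randomized form of R-max (Brafman and Tennenholtz, 2002).
- Our switching rule follows the sensitivity rules of Kong et al. (2021) and Li et al. (2023).
- The doubly exponential schedule comes from batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016).

The prepaid bonus and the recursion built on it are new.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a finite sequence $Z$ of state-action pairs, $\|f\|_Z^2=\sum_{z\in Z}f(z)^2$. For a distribution $\rho$, we put $L(f;\rho,g)=\mathbb E_{z\sim\rho}(f(z)-g(z))^2$. The symbol $\widetilde O$ hides logarithmic factors. We assume that all functions are measurable and that least-squares minimizers exist.

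## 2 Preliminaries

**Markov Decision Process.** We consider episodes of $H$ steps, which we call *layers*. Appendix E treats discounting. The state space $\mathcal S$ is arbitrary and the action set $\mathcal A$ has $A$ elements. The initial distribution, the kernels $P_t$ and the rewards $r_t:\mathcal S\times\mathcal A\to[0,1/H]$ are unknown. We write $z_t=(s_t,a_t)$ and $J(\pi)=\mathbb E^\pi\sum_t r_t(z_t)$.

In episode $i\in[T]$ the learner plays a policy $\pi_i$. This may be a mixture, whose component is drawn at the start of the episode. A *switch* is an index with $\pi_{i+1}\ne\pi_i$. The regret against a comparator $\tilde\pi$, which need not be optimal, is
$$\mathrm{Reg}(\tilde\pi)=\sum_{i=1}^T\big(J(\tilde\pi)-J(\pi_i)\big).$$
Every episode is counted, including those used to fit critics.

**Function Class and Width Function.** The critics belong to a class $\mathcal F$ of functions on $\mathcal S\times\mathcal A$. Let $\Delta\mathcal F=\{f-f':f,f'\in\mathcal F\}$. For a radius $\beta$ fixed below, the width of a dataset $Z$ is
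$$w_Z(z)=\sup\{|\Delta(z)|:\ \Delta\in\Delta\mathcal F,\ \|\Delta\|_Z^2\le\beta\}.$$

**Tasks.** The algorithm works with modified versions of the MDP. A *task* $\tau$ consists of:

- a number $h$ of *free* layers, and *frozen* rules $\sigma_t:\mathcal S\to\mathcal A$ for the layers $t>h$;
- known functions $\alpha_t\ge0$ and $\lambda_t\in[0,1]$ on $\mathcal S\times\mathcal A$, for $t\in[H]$;
- ceilings $u_t$, with $u_{H+1}=0$ and $\alpha_t+\lambda_t(1/H+u_{t+1})\le u_t$.

The task scores a trajectory by
$$Y_{H+1}=0,\qquad Y_t=\alpha_t(z_t)+\lambda_t(z_t)\big(r_t(z_t)+Y_{t+1}\big)\in[0,u_t].$$
We set $J_\tau(\pi)=\mathbb E^\pi Y_1$. A policy is *admissible* if it follows the frozen rules. The *root task* has $h=H$, $\alpha_t=0$, $\lambda_t=1$ and $u_t=(H-t+1)/H$, so its value is $J$.

Bonuses are added at the last free layer. Fix $\kappa>0$. For $p:\mathcal S\times\mathcal A\to[0,1]$, the task $\tau\oplus p$ is obtained from $\tau$ by setting
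$$\alpha_h'=p\,(u_h+\kappa)+(1-p)\alpha_h,\qquad \lambda_h'=(1-p)\lambda_h,\qquad u_t'=u_t+\kappa\quad(t\le h).$$
In words, with weight $p(z_h)$ the score from layer $h$ onward is replaced by a prize that exceeds its ceiling by $\kappa$. The result is again a task. Only the score changes, and every episode is still played to the end.

## 3 Algorithms

A *counter for* $(w,t)$ adds up $w(z_t)^2$ over the episodes played after it is started. The episodes of a recursive call also count as episodes of all its ancestors. Stopping rules are checked after each episode, and the outermost rule that fires takes effect.

The learner runs **PrePO**(root task, 0). The parameters are given in Section 4.

> **Algorithm 1: PrePO$(\tau,k)$**
>
> The call returns as soon as it has played $N_k$ episodes.
>
> 1. If $k=k^\star$, play one fixed admissible policy throughout.
> 2. Otherwise put $\Gamma=N_k/N_{k+1}$ and $m=\lceil\Gamma\sqrt{BN_{k+1}}/\kappa\rceil$, and repeat the following *epoch*.
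>    - (a) Let $\pi_{\rm cov}$ be the uniform mixture of $\pi_i$ over all earlier episodes $i$ of this call. In the first epoch it is arbitrary.
>    - (b) Put $\tau_h=\tau$, where $h$ is the number of free layers. For $t=h,\dots,1$, set $(\tau_{t-1},w_t)\leftarrow$ **Policy Update**$(\tau_t)$, and then start a *standing counter* for $(w_t,t)$.
>    - (c) Keep playing the unique admissible policy of $\tau_0$.
>
>    The epoch ends as soon as one of its standing counters reaches $7BN_k/m$.

> **Algorithm 2: Policy Update$(\tau_t)$**, also called *stage $t$*
>
> 1. Play $m$ episodes that follow $\pi_{\rm cov}$ on layers $1,\dots,t$ and the frozen rules afterwards.
> 2. Repeat the following until a subcall returns with its counter below $B$.
>    - (a) Let $D$ consist of all episodes of this stage so far. Let $w$ be the width of their layer-$t$ pairs, and put $\omega=2w/\kappa$.
>    - (b) Start a counter for $(w,t)$ and run **PrePO**$(\tau_t\oplus\min\{1,\Gamma\omega\},\,k+1)$. Abort it if the counter reaches $B$.
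> 3. Fit $\hat f\in\mathcal F$ by least squares on the last $D$. The inputs are $z_t$, and the labels are $r_t(z_t)+Y_{t+1}$, scored by $\tau_t$.
> 4. Put $\tau'=\tau_t\oplus\min\{1,\Gamma\omega^2\}$, with coefficients $\alpha',\lambda'$ at layer $t$. Choose
> $$\sigma_t(s)\in\arg\max_a\ \big[\alpha'+\lambda'(\hat f-w)\big](s,a).$$
> 5. Return $\tau'$ with $\sigma_t$ frozen, together with $w$.

### 3.1 Overview of our Algorithm

Suppose we act for $N$ episodes on a critic of width $w$. Against the comparator this costs about $2N\,\mathbb E^{\tilde\pi}w$, a quantity we cannot observe. The usual remedy adds the bonus $2w$ during all $N$ episodes. Keeping that bonus small under the learner's own policies requires about $N$ fresh roll-outs from the policy cover for each critic. These are the episodes we cannot afford.

We instead offer the bonus $2\Gamma w$ for $N/\Gamma$ episodes, and let a recursive copy of the algorithm play them. The comparator would receive the same total bonus. There are two outcomes.

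- The copy collects much bonus. It has then found informative data with the correct roll-out policy. This can happen only $\widetilde O(d)$ times.
- The copy collects little bonus. Since it competes with the comparator, its remaining score exceeds the comparator's by $2N\,\mathbb E^{\tilde\pi}w$, up to its own regret and the small bonus it collected. This surplus pays for all later use of the critic.

### 3.2 Outer Loop

**Standing bonus.** The magnified bonus has to be capped, so that the regression targets stay bounded. It therefore does not pay for pairs of very large width. The second-order bonus $\min\{1,\Gamma\omega^2\}$ covers those pairs, and it stays in place for the rest of the epoch.

**Policy cover.** A second-order bonus is much cheaper to control than a first-order one. About $\sqrt{\Gamma N}$ roll-outs from the cover suffice, so we can afford constant regret on each of them.

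### 3.3 Inner Loop

The layers are frozen from last to first. All episodes of stage $t$, at every depth of the recursion, follow the same rules after layer $t$. Their labels are therefore unbiased samples of one function
$$g=r_t+P_tv,\qquad v(s)=\mathbb E^{\sigma}[Y_{t+1}\mid s_{t+1}=s].$$
No critic is fitted to the predictions of another critic.

A call makes at most $n=\widetilde O(d^2H^2)$ subcalls. Up to lower-order factors, its regret satisfies
$$R(N)\lesssim n\big(R(N/\Gamma)+\sqrt{\Gamma N}\big).$$
Taking $\Gamma\ge n^2$ offsets the branching.

## 4 Theoretical Guarantee

**Definition 1** (Eluder dimension; Russo and Van Roy, 2013). A pair $z$ is *$\theta$-independent* of a sequence $Z$ if some $\Delta\in\Delta\mathcal F$ has $\|\Delta\|_Z\le\theta$ and $|\Delta(z)|>\theta$. The dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for some $\theta\ge\varepsilon$, each element is $\theta$-independent of those before it.

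**Assumption 1** (Complexity). Every $f\in\mathcal F$ has $\|f\|_\infty\le W$, where $W\ge2$. The class has a $1/T$-cover in the supremum norm consisting of $\mathcal N$ of its members. Moreover $\dim_E(\mathcal F,1/T)\le d$, where $d\ge1$.

Each critic fit has a layer $t$, a target $g$ and a data distribution $\rho$. Here $\rho$ is the average of the laws of $z_t$ under the policies of the episodes in $D$. Let $\tilde d_t$ be the law of $s_t$ under $\tilde\pi$, paired with a uniform action.

**Assumption 2** (Transfer error). There is $C_0\ge1$ such that, for each critic fit, some $f^\circ\in\mathcal F$ satisfies:

1. $L(f;\rho,f^\circ)\le C_0\big(L(f;\rho,g)-L(f^\circ;\rho,g)\big)$ for all $f\in\mathcal F$;
2. $L(f^\circ;\tilde d_t,g)\le\epsilon_{\rm bias}$.

**Remark.** These are the episodic forms of the two misspecification assumptions of Li et al. (2023). We set their slack $\epsilon_0$ to zero, as their proof does. Condition 1 says that $f^\circ$ is a stable best fit. It holds with $C_0=1$ if $\mathcal F$ is convex or if $g\in\mathcal F$. If $\mathcal F$ contains $r_t+P_tv$ for all $v:\mathcal S\to[0,2]$, then $\epsilon_{\rm bias}=0$. Nothing is assumed about the error $L(f^\circ;\rho,g)$ on the learner's own data.

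As in the earlier work, the assumption concerns the regressions that the algorithm runs. Section 5.2 gives a consequence that makes no reference to the algorithm.

Given $T\ge4$, $\delta\in(0,1)$ and an integer $K\ge1$, we set
$$\ell=\lceil\log_2(2WT)\rceil,\qquad M=5d\ell,\qquad n=H^2(M+1)^2,\qquad \kappa=\frac1{HK},$$
$$\iota=\ln\frac{4HT\mathcal N^2}{\delta},\qquad \beta=200C_0^2W^2\iota,\qquad B=5\ell\beta,$$
$$\nu=T^{1/(2^{K+1}-1)},\qquad \bar N_k=\frac{T}{n^{2k}\,\nu^{2^k-1}},\qquad N_k=\lceil\bar N_k\rceil.$$
Let $k^\star$ be the largest $k$ with $\bar N_k\ge1$. Since $\bar N_{K+1}<1$, we have $k^\star\le K$. Finally, put
$$\mathcal R=400\,n^2HK^2\sqrt B\;T^{1/(2-2^{-K})}.$$

**Theorem 1** (Main result). *Under Assumptions 1 and 2, with probability at least $1-\delta$, PrePO makes at most $(2n)^K$ switches and*
$$\mathrm{Reg}(\tilde\pi)\le\mathcal R+2H\sqrt{A\,\epsilon_{\rm bias}}\;T.$$
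*In particular, $K=\lceil\log_2\log_2T\rceil$ gives*
$$\mathrm{Reg}(\tilde\pi)\le\widetilde O\Big(C_0W\,d^4H^5\sqrt{T\log(\mathcal N/\delta)}\Big)+2H\sqrt{A\,\epsilon_{\rm bias}}\;T.$$

Suppose that $d$ and $\log\mathcal N$ grow polylogarithmically in $T$. Then after $\widetilde O(\mathrm{poly}/\varepsilon^2)$ episodes, the uniform mixture of the played policies has value at least $J(\tilde\pi)-\varepsilon-2H\sqrt{A\epsilon_{\rm bias}}$.

Theorem 1 follows from a bound that assumes no relation between $\mathcal F$ and the MDP. Define
$$\zeta_t(\tilde\pi)=\max\ \mathbb E^{\tilde\pi}\Big[\max_a\big(|\hat f-g|-w\big)_+(s_t,a)\Big].$$
The outer maximum runs over the critics fitted at layer $t$ during the run, and is zero if there are none. Thus $\zeta_t$ measures how far the confidence intervals miss at the comparator's states.

**Theorem 2** (Oracle inequality). *Under Assumption 1, in any MDP, the following holds with probability at least $1-\delta$. PrePO makes at most $(2n)^K$ switches, and for all policies $\tilde\pi$ simultaneously,*
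$$\mathrm{Reg}(\tilde\pi)\le\mathcal R+2T\sum_{t=1}^H\zeta_t(\tilde\pi).$$
*This remains true if least squares is replaced by any other method of producing $\hat f$.*

The proofs are in Appendices A–D.

## 5 Implementation and Examples

### 5.1 Implementation of PrePO

The algorithm accesses $\mathcal F$ only through least squares and the width function, both of which LPO also uses. It solves at most $(2n)^K$ regressions. Each layer of a task involves at most one width function per depth, so an episode takes $O(AHK)$ width evaluations. For a norm-bounded linear class, both operations are convex programs.

### 5.2 State Aggregation

Partition $\mathcal S$ into $C$ cells, and write $s'\sim s$ for states in the same cell. The local aggregation error is
$$\xi_t(s)=\max_a\sup_{s'\sim s}\Big(|r_t(s,a)-r_t(s',a)|+\|P_t(\cdot|s,a)-P_t(\cdot|s',a)\|_1\Big).$$

**Corollary 3.** *For every MDP and every partition, with probability at least $1-\delta$, all policies $\tilde\pi$ satisfy*
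$$\mathrm{Reg}(\tilde\pi)\le\widetilde O\big(\mathrm{poly}(C,A,H)\sqrt T\big)+2T\sum_t\mathbb E^{\tilde\pi}\xi_t(s_t).$$

*Proof.* Let $\mathcal F$ consist of the $[-2,2]$-valued functions of the cell and the action. Then $d\le CA$ and $\mathcal N\le(4T+1)^{CA}$. On each cell-action pair of positive $\rho$-mass, let $f^\circ$ be the $\rho$-average of $g$. On each other pair, let it be any value that $g$ takes there.

Condition 1 of Assumption 2 holds with $C_0=1$. Since $v\in[0,2]$, we also have $|f^\circ-g|(s,a)\le\xi_t(s)$. Lemma D.1 gives $\zeta_t\le\mathbb E^{\tilde\pi}\xi_t(s_t)$, and Theorem 2 applies. ∎

The cells that the comparator avoids may hide an arbitrary partially observed process. The learner is not told which cells these are.

The rate $\sqrt T$ is necessary already for two-armed bandits. The second term is tight up to a factor of four. To see this, draw every state independently from one very large cell. At each state, let a randomly chosen one of two actions pay $\xi\le1/H$ and the other pay nothing. States almost never repeat, so in the limit of a large cell every learner has expected regret $H\xi T/2$.

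### 5.3 Limitation of Bootstrapped Critics

The following example is in the spirit of the partially well-specified models of Agarwal et al. (2020). Take $H=2$, with no reward at the start state. Action *left* leads to a state $x_0$ of reward $0.275$. Action *right* leads with equal probability to $x_1$ or $x_2$, of rewards $0$ and $0.5$. The two starting pairs have features $e_1,e_2$, and the states $x_0,x_1,x_2$ have features $e_3,\ e_4/2,\ e_4$.

The optimal policy goes left, and its transfer error is zero. Least squares predicts $0.2$ at $x_1$ and $0.4$ at $x_2$. Least-squares value iteration therefore values *right* at $0.3$, although its true value is $0.25$. With any bonus that vanishes on frequently visited pairs, it has linear regret. Theorem 1 gives $\widetilde O(\sqrt T)$.

## 6 Conclusion

A learner can compete, at the rate $\sqrt T$, with any policy at whose states its critics transfer. Two questions remain. Our polynomial in $d$ and $H$ is large, and we have not tried to optimize it. Also, $\mathrm{poly}(d,H,\log T)$ switches give regret $T^{1/2+c}$ for any fixed $c>0$, while the exponent $1/2$ takes $(dH\log T)^{O(\log\log T)}$ switches. We do not know whether this gap is necessary.

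## A Main Analysis

### A.1 Proof Setup

We work on the event $\mathcal E$ of Lemma C.1, which does not depend on the comparator. On this event the argument is deterministic. It uses two facts proved later.

- A stage makes at most $M+1$ subcalls, and a call has at most $H(M+1)$ epochs (Proposition B.2).
- Over the episodes recorded by a counter for $(w,t)$, the sum $\sum_i\mathbb E^{\pi_i}w(z_t)^2$ is at most three times the counter's threshold (Lemma C.2).

Fix $\tilde\pi$ and write $\zeta_t=\zeta_t(\tilde\pi)$. For a task $\tau$ with $h$ free layers, let $\tilde\pi_\tau$ follow $\tilde\pi$ on the free layers and the frozen rules afterwards. The *benchmark* of $\tau$ is
$$\Phi(\tau)=J_\tau(\tilde\pi_\tau)-2\sum_{t\le h}\zeta_t.$$
Put $\Lambda_t=\prod_{j<t}\lambda_j(z_j)\in[0,1]$. Unrolling the score shows that $Y_1-\Lambda_tY_t$ depends only on $z_1,\dots,z_{t-1}$ and on the coefficients at those layers.

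**Lemma A.1** (Effect of a bonus). *All scores and labels in the algorithm lie in $[0,2]$. Whenever the algorithm forms $\tau\oplus p$ from a task with $t$ free layers, every trajectory satisfies*
$$\kappa\Lambda_t\,p(z_t)\le Y_1^{\tau\oplus p}-Y_1^\tau\le2p(z_t).$$

*Proof.* A task built inside a call arises from that call's input by at most $H$ operations $\oplus$. At most $K$ depths perform such operations. Each ceiling therefore exceeds its root value by at most $HK\kappa=1$. This bounds the scores and the labels.

The difference in the display equals $\Lambda_t\,p(z_t)(u_t+\kappa-Y_t^\tau)$, and the last factor lies in $[\kappa,2]$. ∎

### A.2 Proof Sketch

Consider an episode $i$ played during stage $t$ of a call on $\tau=\tau_h$. We regard step 2(c) of Algorithm 1 as stage $0$. Then
$$\Phi(\tau)-J_\tau(\pi_i)=\underbrace{\Phi(\tau_h)-\Phi(\tau_t)}_{\text{term 1}}+\underbrace{\Phi(\tau_t)-J_{\tau_t}(\pi_i)}_{\text{term 2}}+\underbrace{J_{\tau_t}(\pi_i)-J_{\tau_h}(\pi_i)}_{\text{term 3}}.\tag{1}$$

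- Term 1 is the loss caused by the layers frozen so far. We never show that it is small.
- Term 2 is the regret on the current task. The completed subcalls contribute a negative amount to it, which cancels term 1.
- Term 3 is the standing bonus collected by the learner. The standing counters control it.

### A.3 Analysis of PrePO

**Lemma A.2** (Prepayment). *Suppose stage $t$ is completed, and let $\tau_t^+$ be the task of its last subcall. Put $x_t=\Phi(\tau_t^+)-\Phi(\tau_t)$. Then $x_t\ge0$ and*
$$\Phi(\tau_t)-\Phi(\tau_{t-1})\le x_t/\Gamma.$$

*Proof.* Write $p=\min\{1,\Gamma\omega\}$ and $q=\min\{1,\Gamma\omega^2\}$. Lemma A.1 gives
$$x_t\ge\kappa\,\mathbb E^{\tilde\pi}[\Lambda_t\,p(z_t)]\ge0.\tag{2}$$
We claim that, pointwise,
$$(1-q)\,\omega\le q+p/\Gamma.\tag{3}$$
If $\Gamma\omega\le1$, then $\omega=p/\Gamma$. If $\Gamma\omega>1$, then either $q=1$ or $q=\Gamma\omega^2\ge\omega$. This proves (3).

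Define
$$Q=\alpha_t+\lambda_tg,\qquad Q'=\alpha'+\lambda'g,\qquad \hat Q=\alpha'+\lambda'(\hat f-w).$$
The first two are the expected scores from layer $t$ onward in $\tau_t$ and $\tau'$. Since $Q\le u_t$,
$$Q'=q(u_t+\kappa)+(1-q)Q\ge Q+\kappa q.$$
Let $e(s)=\max_a(|\hat f-g|-w)_+(s,a)$. Using $\lambda'\le1-q$ and $2w=\kappa\omega$, we get
$$Q'-\kappa(1-q)\omega-e\ \le\ \hat Q\ \le\ Q'+e.$$
The rule $\sigma_t$ maximizes $\hat Q$. Hence, for every $s$ and $a$,
$$\begin{aligned}Q'(s,\sigma_t(s))&\ge\hat Q(s,a)-e(s)\\&\ge\big[Q+\kappa q-\kappa(1-q)\omega\big](s,a)-2e(s)\\&\ge Q(s,a)-\kappa\,p(s,a)/\Gamma-2e(s),\end{aligned}\tag{4}$$
where the last step is (3).

The tasks $\tau_t$ and $\tau_{t-1}$ have the same coefficients before layer $t$, and both benchmark policies follow $\tilde\pi$ there. Therefore
$$J_{\tau_t}(\tilde\pi_{\tau_t})-J_{\tau_{t-1}}(\tilde\pi_{\tau_{t-1}})=\mathbb E^{\tilde\pi}\Big[\Lambda_t\big(Q(s_t,a_t)-Q'(s_t,\sigma_t(s_t))\big)\Big].$$
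By (4), (2) and $\Lambda_t\le1$, this is at most $x_t/\Gamma+2\zeta_t$. Subtracting $2\zeta_t$ gives the claim. ∎

For $k<k^\star$, define
$$X_k=\frac{N_k}{\kappa}\sqrt{\frac{B}{N_{k+1}}},\qquad R_k=n\,(R_{k+1}+180X_k),$$
starting from $R_{k^\star}=2N_{k^\star}$.

**Lemma A.3** (Regret recursion). *For every call PrePO$(\tau,k)$ and every initial segment $I$ of its episodes,*
$$\sum_{i\in I}\big(\Phi(\tau)-J_\tau(\pi_i)\big)\le R_k.$$

*Proof.* We use downward induction on $k$. Each summand is at most $2$, which settles $k=k^\star$.

Let $k<k^\star$, and write $N=N_k$, $N'=N_{k+1}$ and $X=X_k$. Then
$$X=\Gamma\sqrt{BN'}/\kappa\ge1,\qquad X^2=\Gamma BN/\kappa^2,\qquad X\le m\le2X.$$
Fix one epoch, and sum (1) over its episodes in $I$. Let $F$ be the set of layers frozen in this epoch before the last of these episodes. For each $t\in F$, all $N'$ episodes of the last subcall of stage $t$ lie in $I$.

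*Term 1.* By Lemma A.2, each episode contributes at most $\sum_{t\in F}x_t/\Gamma$. There are at most $N=\Gamma N'$ episodes. The total is at most
$$N'\sum_{t\in F}x_t.\tag{5}$$

*Term 2.* Episodes of stage $0$ contribute zero, because they play $\tilde\pi_{\tau_0}$. The cover episodes of a stage contribute at most $2m\le4X$.

Now consider a subcall on $\tau^+=\tau_t\oplus p$. Here $p\le2\Gamma w/\kappa$. Put $x=\Phi(\tau^+)-\Phi(\tau_t)$, which is nonnegative by Lemma A.1. The same lemma shows that each episode of the subcall satisfies
$$\Phi(\tau_t)-J_{\tau_t}(\pi_i)\le\big[\Phi(\tau^+)-J_{\tau^+}(\pi_i)\big]+\frac{4\Gamma}{\kappa}\mathbb E^{\pi_i}w(z_t)-x.$$
By induction, the brackets sum to at most $R_{k+1}$. By Cauchy–Schwarz and Lemma C.2, the middle terms sum to at most
$$(4\Gamma/\kappa)\sqrt{3BN'}\le7X.$$
For the last subcall of a stage $t\in F$, the final terms sum to $-N'x_t$. For all other subcalls we drop them. The total of term 2 is thus at most
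$$4HX+H(M+1)(R_{k+1}+7X)-N'\sum_{t\in F}x_t.\tag{6}$$

*Term 3.* Freezing a rule does not change the score. By Lemma A.1, an episode of stage $t$ therefore contributes at most
$$\frac{8\Gamma}{\kappa^2}\sum_{j=t+1}^h\mathbb E^{\pi_i}w_j(z_j)^2.$$
The episode is recorded by the standing counter of each such $j$. By Lemma C.2, the total is at most
$$H\cdot\frac{8\Gamma}{\kappa^2}\cdot\frac{21BN}{m}=\frac{168HX^2}{m}\le168HX.\tag{7}$$

When we add (5), (6) and (7), the terms $x_t$ cancel. The epoch contributes at most $H(M+1)(R_{k+1}+180X)$. There are at most $H(M+1)$ epochs, which gives $R_k$. ∎

**Proof of Theorem 2.** The root task has benchmark $J(\tilde\pi)-2\sum_t\zeta_t$. By Lemma A.3, it suffices to show that $R_0\le\mathcal R$. Unrolling the recursion gives
$$R_0=180\,n\sum_{k<k^\star}n^kX_k+2n^{k^\star}N_{k^\star}.$$
For every $k$, the definition of $\bar N_k$ gives
$$n^k\bar N_k=n\sqrt{\nu T}\,\sqrt{\bar N_{k+1}}.$$
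For $k\le k^\star$ we also have $\bar N_k\le N_k\le2\bar N_k$. It follows that $n^kX_k\le2nHK\sqrt{B\nu T}$ for $k<k^\star$. Since $\bar N_{k^\star+1}<1$, it also follows that $n^{k^\star}N_{k^\star}\le2n\sqrt{\nu T}$. Hence
$$R_0\le360\,n^2HK^2\sqrt{B\nu T}+4n\sqrt{\nu T}.$$
As $\sqrt{\nu T}=T^{1/(2-2^{-K})}$, this is at most $\mathcal R$.

Proposition B.2 bounds the switches. No property of $\hat f$ was used. ∎

**Proof of Theorem 1.** By Lemma D.1, every critic satisfies $(|\hat f-g|-w)_+\le|f^\circ-g|$. Also,
$$\mathbb E^{\tilde\pi}\max_a|f^\circ-g|(s_t,a)\le\sqrt{A\,L(f^\circ;\tilde d_t,g)}\le\sqrt{A\epsilon_{\rm bias}}.$$
So $\zeta_t\le\sqrt{A\epsilon_{\rm bias}}$ on $\mathcal E$, and Theorem 2 gives the first bound. For $K=\lceil\log_2\log_2T\rceil$ we have $\nu\le2$, which gives the second. ∎

## B The Number of Switches

The next lemma is a batched form of the pigeonhole argument of Russo and Van Roy (2013). Its bound does not depend on the radius $c$. This keeps the branching of the recursion independent of $\Gamma$.

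**Lemma B.1.** *Let $c\ge1$, and let $Z_1,\dots,Z_J$ be sequences of pairs, each of length at most $T$. For each $j$, let $\mathcal G_j\subseteq\Delta\mathcal F$ and $w_j=\sup_{\Delta\in\mathcal G_j}|\Delta|$. Suppose that for every $j$,*
$$\sum_{j'<j}\|\Delta\|_{Z_{j'}}^2\le c\quad\text{for all }\Delta\in\mathcal G_j,\qquad\text{and}\qquad\|w_j\|_{Z_j}^2\ge5\ell c.$$
*Then $J\le5d\ell=M$.*

*Proof.* The $\ell$ intervals $(\theta,2\theta]$, with $\theta=2^i/T$ and $0\le i<\ell$, cover $(1/T,2W]$. The points with $w_j\le1/T$ contribute at most $1\le\ell c$ to $\|w_j\|_{Z_j}^2$. So for each $j$, the points whose width lies in some one interval contribute at least $4c$. There are at least $b=\lceil c/\theta^2\rceil$ such points. Assign $j$ to that value of $\theta$.

Fix $\theta$. From each batch assigned to it, select $b$ such points, and list them in order. A selected point $z\in Z_j$ has a witness $\Delta\in\mathcal G_j$ with $|\Delta(z)|>\theta$. On the selected points of the same batch, $|\Delta|\le w_j\le2\theta$. The squared norm of $\Delta$ on all earlier selected points is therefore at most
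$$c+4b\theta^2\le5b\theta^2.$$

Distribute the selected points, in order, among $5b$ buckets. Put each point in a bucket on which its witness has squared norm at most $\theta^2$. The last display shows that such a bucket exists.

Each element of a bucket is then $\theta$-independent of its predecessors, so a bucket holds at most $d$ points. At most $5bd$ points were selected. Hence at most $5d$ batches are assigned to each $\theta$. ∎

**Proposition B.2.** *On $\mathcal E$, every stage makes at most $M+1$ subcalls, and every call has at most $H(M+1)$ epochs. The whole run makes at most $(2n)^K$ switches.*

*Proof.* *Subcalls.* Consider the subcalls of stage $t$ whose counter reaches $B=5\ell\beta$. The layer-$t$ pairs of each belong to all later datasets $D$ of that stage. Lemma B.1, with $c=\beta$, shows that there are at most $M$ of them. Only the last subcall of a stage can fail to reach $B$.

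*Epochs.* Fix a call with budget $N$ and a layer $t$. Consider the epochs ended by the standing counter of layer $t$. If there are any, then $m\le N$.

Take one such epoch. Let $\Delta\in\Delta\mathcal F$ have squared norm at most $\beta$ on the dataset that defines $w_t$. That dataset contains $m$ consecutive episodes in which $z_t$ has its law under $\pi_{\rm cov}$. By (9),
$$m\,\mathbb E^{\pi_{\rm cov}}\Delta(z_t)^2\le3\beta.$$
Let $I$ be the interval of episodes in earlier epochs of the call. The definition of $\pi_{\rm cov}$ gives
$$\sum_{i\in I}\mathbb E^{\pi_i}\Delta(z_t)^2=|I|\,\mathbb E^{\pi_{\rm cov}}\Delta(z_t)^2\le3\beta N/m.$$
By (8), the squared norm of $\Delta$ on the layer-$t$ pairs observed in $I$ is at most $7\beta N/m$.

Apply Lemma B.1 with $c=7\beta N/m$, taking as batches the pairs recorded by these standing counters. Their threshold is exactly $5\ell c$. So each layer ends at most $M$ epochs, and the call has at most $HM+1$ epochs.

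*Switches.* Let $b_k$ be the largest number of blocks of constant policy in a call of depth $k$. Then $b_{k^\star}=1$. Outside its subcalls, an epoch has at most $H+1$ blocks. Hence
$$b_k\le nb_{k+1}+H(M+1)(H+1)\le nb_{k+1}+n.$$
By induction, $b_0\le(2n)^K$. ∎

## C Concentration of Bonuses

Let $z_{i,t}$ be the layer-$t$ pair of episode $i$. Let $\mathbb E_i$ denote expectation given the earlier episodes, which is expectation under $\pi_i$. In a stage at layer $t$, let $y_i$ be the label of episode $i$, and put
$$U_i(f,f')=(f(z_{i,t})-y_i)^2-(f'(z_{i,t})-y_i)^2.$$

**Lemma C.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold.*

*(a) For every interval $I$ of episodes, every layer $t$ and every $\Delta\in\Delta\mathcal F$,*
$$\sum_{i\in I}\Delta(z_{i,t})^2\le2\sum_{i\in I}\mathbb E_i\Delta(z_{i,t})^2+20W^2\iota,\tag{8}$$
$$\sum_{i\in I}\mathbb E_i\Delta(z_{i,t})^2\le2\sum_{i\in I}\Delta(z_{i,t})^2+20W^2\iota.\tag{9}$$

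*(b) For every counter for $(w,t)$, inequality (9) holds with $w$ in place of $\Delta$, on every interval that begins when the counter starts.*

*(c) For every stage, every initial segment $I$ of its episodes and all $f,f'\in\mathcal F$,*
$$\sum_{i\in I}\mathbb E_iU_i(f,f')\le\sum_{i\in I}U_i(f,f')+\frac1{2C_0}\sum_{i\in I}\mathbb E_i(f-f')(z_{i,t})^2+42C_0W^2\iota.\tag{10}$$

*Proof.* Let $V_i$ be a bounded adapted sequence, started at a stopping time. By Ville's inequality, with probability at least $1-e^{-\iota}$, all its partial sums satisfy
$$\sum V_i\le\sum\ln\mathbb E_ie^{V_i}+\iota.\tag{11}$$

For (a), first let $\Delta$ be a difference of two members of the cover. Apply (11) to $V_i=\pm\Delta(z_{i,t})^2/(4W^2)$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. This gives (8) and (9) with additive term $8W^2\iota$. Passing to a general $\Delta$ changes each sum by at most $8W$. The additive term grows by at most $24W\le12W^2\iota$.

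For (b), the function $w$ is known when its counter starts, and $0\le w\le2W$. The same argument applies without a cover.

For (c), the rule for computing labels is known when the stage starts. The labels lie in $[0,2]$, so
$$|U_i|\le4W\,|f-f'|(z_{i,t})\le8W^2.$$
Take $f,f'$ in the cover, and let $\eta=1/(32C_0W^2)$. Put $V_i=-\eta U_i$ during the stage and $V_i=0$ afterwards. Since $e^x\le1+x+x^2$ for $x\le1$, during the stage we have
$$\ln\mathbb E_ie^{V_i}\le-\eta\,\mathbb E_iU_i+16\eta^2W^2\,\mathbb E_i(f-f')(z_{i,t})^2.$$
Thus (11) gives (10) with additive term $32C_0W^2\iota$. Passing to general $f,f'$ adds at most $8W+8W+4W\le10W^2$.

At least one episode is played between the starts of any two counters, and likewise for stages. So at most $T$ counters and $T$ stages contain an episode. We have used (11) at most
$$2HT\mathcal N^2+T+T\mathcal N^2\le4HT\mathcal N^2$$
times, and a union bound completes the proof. ∎

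**Lemma C.2** (Bound of bonuses). *On $\mathcal E$, consider a counter for $(w,t)$ with threshold $B'$. The episodes it records satisfy $\sum_i\mathbb E^{\pi_i}w(z_t)^2\le3B'$.*

*Proof.* A standing counter is started only if $m\le N_k$. Hence $B'\ge B\ge5\beta$ for every counter. A counter is below its threshold before its last episode, so its value never exceeds $B'+4W^2$. By Lemma C.1(b), the sum is at most
$$2B'+8W^2+20W^2\iota\le3B'.\qquad∎$$

## D Analysis of the Critic

**Lemma D.1.** *On $\mathcal E$, suppose that $f^\circ$ satisfies condition 1 of Assumption 2 for a given critic fit. Then $|\hat f-f^\circ|\le w$ at every state-action pair.*

*Proof.* The dataset $D$ is an initial segment of its stage. Each of its episodes follows the frozen rules after layer $t$, so $\mathbb E_i[y_i\mid z_{i,t}]=g(z_{i,t})$. Put $S=|D|\,L(\hat f;\rho,f^\circ)$. Condition 1 gives
$$\sum_{i\in D}\mathbb E_iU_i(\hat f,f^\circ)=|D|\big(L(\hat f;\rho,g)-L(f^\circ;\rho,g)\big)\ge S/C_0.$$
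Here the expectations treat $\hat f$ and $f^\circ$ as fixed functions. They may be substituted into (10), because that bound is uniform over $\mathcal F$.

Least squares gives $\sum_{i\in D}U_i(\hat f,f^\circ)\le0$. So (10) yields $S\le84C_0^2W^2\iota$. By (8),
$$\sum_{i\in D}(\hat f-f^\circ)(z_{i,t})^2\le168C_0^2W^2\iota+20W^2\iota\le\beta.$$
The claim now follows from the definition of the width. ∎

## E The Discounted Setting

Consider the setting of Li et al. (2023), with discount $\gamma$, rewards in $[0,1]$, start state $s_0$ and a stationary comparator $\tilde\pi$. Let $d^{\tilde\pi}$ be its normalized discounted state distribution, and let $\tilde d=d^{\tilde\pi}\circ\mathrm{Unif}(\mathcal A)$.

Put $H_0=\lceil\ln T/(1-\gamma)\rceil$ and $H=2H_0$. We simulate the following episodic MDP.

1. It waits in dummy states until a uniformly random layer $j\in[H_0]$.
2. It then runs the discounted MDP from $s_0$, with rewards $r/H$.
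3. After each real step, it moves to an absorbing dummy state with probability $1-\gamma$.

Run PrePO with $K=\lceil\log_2\log_2T\rceil$ and with the class $\mathcal F/H$, extended by zero to the dummy states. Widths vanish there, so dummy states receive no bonus. They add only a constant to each regression loss. Restricted to real states and multiplied by $H$, each regression has a target $r+\gamma Pv$ with $v\in[0,2H]$.

**Corollary E.1.** *Suppose that Assumption 1 holds, and that these restricted regressions satisfy Assumption 2 with $\tilde d$ in place of $\tilde d_t$. Then, with probability at least $1-\delta$,*
$$\sum_{i=1}^T\big(V^{\tilde\pi}-V^{\pi_i}\big)(s_0)\le\widetilde O\left(\frac{C_0Wd^4\sqrt{T\log(\mathcal N/\delta)}}{(1-\gamma)^6}\right)+\frac{4\sqrt{A\epsilon_{\rm bias}}}{1-\gamma}\,T.$$
*Here $\pi_i$ draws its own starting layer, and acts arbitrarily after layer $H$.*

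*Proof.* Restricting to real states and rescaling multiplies both sides of condition 1 by the same factor. So Lemma D.1 applies.

At a dummy state all actions are equivalent and $w=0$. Inequality (4) therefore holds there without the term $2e(s)$. Theorem 2 remains valid when $\zeta_t$ counts real states only.

On real states, the comparator's law at layer $t$ is
$$\frac1{H_0}\sum_{j\le\min\{t,H_0\}}\gamma^{t-j}\,\mathrm{Pr}^{\tilde\pi}(s_{t-j}\in\cdot\,)\ \le\ \frac{d^{\tilde\pi}}{H_0(1-\gamma)}.$$
As in the proof of Theorem 1, this gives
$$H\zeta_t\le\frac{\sqrt{A\epsilon_{\rm bias}}}{H_0(1-\gamma)},\qquad\text{and so}\qquad 2H\sum_t\zeta_t\le\frac{4\sqrt{A\epsilon_{\rm bias}}}{1-\gamma}.$$

Finally, $V^{\pi_i}(s_0)\ge HJ(\pi_i)$ and $V^{\tilde\pi}(s_0)\le HJ(\tilde\pi)+\gamma^{H_0}/(1-\gamma)$, where $\gamma^{H_0}\le1/T$. Multiplying the bound of Theorem 2 by $H$ completes the proof. ∎
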